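# Modal Decision Trees Are Strongly Complete, with Tight Bounds on Their Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal decision trees classify Kripke models by assembling a modal formula along a branch, one atomic decision at a time. Della Monica, Pagliarini, Sciavicco, and Stan, who introduced them, showed that they are strongly complete for propositional logic and weakly complete for modal logic. Full completeness was later obtained for a revised model. We prove that the original trees are already strongly complete for modal logic: every formula of length $n$ is equivalent to a class-formula of a tree with height $O(n^2/\log n)$ and $2^{O(n)}$ nodes. Over the class of all finite Kripke models, both bounds are optimal in the worst case, even with one propositional letter. If back-edges on different branches may share their target, the optimal worst-case height drops to $\Theta(n)$. When agreement with the formula is required only on $m$ given instances, $O(mn)$ nodes suffice in the original model.

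**Keywords:** Decision trees · Modal logic · Expressive completeness · Lower bounds

## 1 Introduction

A symbolic classifier is useful largely because it can be read as a formula. This raises two questions about any family of such classifiers: which formulas can it represent, and how large must the representation be? For classical decision trees [3, 12] the answers are familiar. Testing the letters one after the other represents any propositional formula, with linear height and, in the worst case, exponentially many nodes.

Decision trees have been lifted to first-order logic [2], to interval temporal logic [4], and to spatial logics [10]. Della Monica, Pagliarini, Sciavicco, and Stan [6] gave a general treatment of the modal case by defining the family $\mathcal{MDT}$ of *modal decision trees*. Edges carry atomic decisions, and *back-edges* delimit the scope of the operators. Their main theorem [6, Theorem 3] states that $\mathcal{MDT}$ is strongly complete for propositional logic and *weakly* complete for modal logic. The latter means that, for each formula $\varphi$, some tree has one class that implies $\varphi$ and another that implies $\neg\varphi$. An instance need not fall in either class. The obstacle is that a branch spelling out $\varphi$ also tests all its intermediate formulas, and an instance leaves the branch as soon as it fails one of them.

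Subsequent work [8, 9, 13] developed a complete formulation of modal decision trees and studied how to learn them. To the best of our knowledge, that formulation relies on additional *forward edges*, a form of lookahead, and strong completeness of the trees of [6] has not been established. In a related direction, the iterated decision trees of Pluska, Welke, Gärtner, and Malhotra [11] capture a modal logic with counting. They consist of a sequence of trees, each of which can query the outputs of the earlier ones.

In this paper we show that no extension of $\mathcal{MDT}$ is needed, and we determine the cost of completeness. Every modal formula of length $n$, and more generally every list of modal rules of total length $n$, is represented exactly by a tree in $\mathcal{MDT}$ with height $O(n^2/\log n)$ and $2^{O(n)}$ nodes (Theorem 1). Over all finite Kripke models, some formulas with a single letter need height $\Omega(n^2/\log n)$ and $2^{\Omega(n)}$ nodes (Theorem 2). The superlinear height is due entirely to the requirement that no two back-edges share a target. If this is imposed only within each branch, height $2n$ suffices.

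Our construction tracks a set of current worlds, as is done with the reference sets of temporal and spatial trees (see [10]). What we add is a way to negate and conjoin subformulas *relative to this set* by means of back-edges. An instance that fails an intermediate test then continues with a simpler formula, which agrees with the intended one on the current worlds.

Section 2 recalls the definitions. Section 3 proves strong completeness, and Section 4 proves the matching lower bounds. Section 5 draws consequences for finite datasets and for logics with several modalities.

## 2 Preliminaries

Fix a non-empty set $\mathcal P$ of letters and a set $\mathcal C$ of at least two classes. The formulas of *modal logic* ($ML$) are
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Diamond\varphi\qquad(p\in\mathcal P),$$
with $\bot,\vee,\to,\leftrightarrow,\Box$ defined as usual. The *length* $|\varphi|$ is the number of nodes of the syntax tree. Formulas have their standard semantics [1] on *instances*, that is, finite Kripke models with an initial world $w_0$. We write $I\Vdash\varphi$ for truth at $w_0$, and $\equiv$ for logical equivalence. Logarithms are binary.

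Trees are finite, full, and binary. A non-leaf node $\nu$ has a left child $\nu^L$ and a right child $\nu^R$. Accordingly, every edge has a *side*, and its lower endpoint is its *head*. A node is *internal* if it is neither the root nor a leaf. We write $\mu\prec\nu$ if $\mu$ is a proper ancestor of $\nu$, and $\mu\preceq\nu$ to allow equality. The path from $\mu$ to $\nu$ is $\mu\rightsquigarrow\nu$, and $\pi_\nu$ is the path from the root to $\nu$. A *branch* is a path from the root to a leaf.

The next two definitions are from [6]. The set of *decisions* is $\Lambda=\{\top,\bot,\Diamond\top,\Box\bot\}\cup\{p,\neg p\mid p\in\mathcal P\}$, and it splits into pairs of mutual negations.

**Definition 1 (modal decision tree).** A *modal decision tree* is a tree equipped with a map $l$ from leaves to $\mathcal C$, a map $s$ from edges to $\Lambda$, and a *back-edge* map $b$ from internal nodes to internal nodes. If $b(\nu)\ne\nu$, we call $\nu$ a *source* and $b(\nu)$ its *target*. It is required that:

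1. $b(\nu)\preceq\nu$;
2. distinct sources have distinct targets;
3. if $b(\nu)\prec\mu\prec\nu$, then $b(\nu)\prec b(\mu)$;
4. an internal node entered by an edge labeled $\bot$ or $\Box\bot$ is a source;
5. the two edges leaving a node are labeled by mutual negations.

The family of these trees is $\mathcal{MDT}$. As a tool, we also use *relaxed* trees, in which condition 2 is weakened to:

2′. distinct sources on a common branch have distinct targets.

For a non-leaf node $\nu$, let $\lambda_\nu=s(\nu,\nu^L)$. For a decision $\lambda$ and formulas $\gamma,\xi$, let
$$
\mathrm{Con}(\lambda,\gamma,\xi)=\begin{cases}\Diamond(\gamma\wedge\xi)&\text{if }\lambda=\Diamond\top,\\ \lambda\wedge(\gamma\wedge\xi)&\text{otherwise,}\end{cases}
\qquad
\mathrm{Imp}(\lambda,\gamma,\xi)=\begin{cases}\Box(\gamma\to\xi)&\text{if }\lambda=\Diamond\top,\\ \lambda\to(\gamma\to\xi)&\text{otherwise.}\end{cases}
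$$
Formulas written in the second form are called *implicative*. Decisions and formulas written in the first form are not. The two forms are dual:
$$\neg\mathrm{Con}(\lambda,\gamma,\xi)\equiv\mathrm{Imp}(\lambda,\gamma,\neg\xi),\qquad\neg\mathrm{Imp}(\lambda,\gamma,\xi)\equiv\mathrm{Con}(\lambda,\gamma,\neg\xi).\tag{1}$$

**Definition 2 (path-, leaf-, and class-formula).** Let $\pi=\nu_0\rightsquigarrow\nu_h$ be a path of length $h$ in a relaxed tree. Its *path-formula* $\varphi_\pi$ is $\top$ if $h=0$, and $s(\nu_0,\nu_1)$ if $h=1$. If $h>1$, the *contributor* $\kappa$ of $\pi$ is the node $\nu_i$ with $1<i<h$ and $b(\nu_i)=\nu_1$ if there is one, and $\nu_1$ otherwise. Let $\lambda=s(\nu_0,\nu_1)$, $\gamma=\varphi_{\nu_1\rightsquigarrow\kappa}$, and $\xi=\varphi_{\kappa\rightsquigarrow\nu_h}$. Then $\varphi_\pi=\mathrm{Imp}(\lambda,\gamma,\xi)$ if exactly one of the following holds:

- the edges by which $\pi$ leaves $\nu_0$ and $\kappa$ have different sides;
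- $\xi$ is implicative.

Otherwise, $\varphi_\pi=\mathrm{Con}(\lambda,\gamma,\xi)$. The *leaf-formula* of a leaf $\ell$ and the *class-formula* of a class $c$ are
$$\varphi_\ell=\bigwedge_{\nu\preceq\ell}\varphi_{\pi_\nu},\qquad\varphi_c=\bigvee_{l(\ell)=c}\varphi_\ell.$$

Two remarks on the text of [6] are in order. Conditions 2 and 5 leave it implicit there that the nodes being compared are distinct. Also, the last display of [6, Definition 6] has $\varphi_{\pi_\ell}$ in place of $\varphi_\ell$. We follow Fig. 2 and the explanation in that paper, which use $\varphi_\ell$, as its correctness theorem requires.

**Definition 3 (completeness).** A tree *expresses* $\varphi$ if $\varphi_c\equiv\varphi$ for some class $c$. A family of trees is *strongly complete* for $ML$ if every formula is expressed by one of its members.

## 3 Strong Completeness

We first describe path-formulas in terms of a stack. We then build relaxed trees of linear height, and finally convert them into members of $\mathcal{MDT}$.

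An *entry* is a pair $F=(e,\gamma)$ of an edge and a formula, called its *guard*. It is *modal* if $s(e)=\Diamond\top$. Put $F[\xi]=\mathrm{Con}(s(e),\gamma,\xi)$ if $e$ is a left edge, and $F[\xi]=\mathrm{Imp}(s(e),\gamma,\xi)$ if $e$ is a right edge. For a sequence $\sigma=F_1\cdots F_r$, put $\sigma[\xi]=F_1[\cdots F_r[\xi]\cdots]$, which is $\xi$ when $r=0$.

**Definition 4 (stack, test).** Each non-leaf node $\nu$ of a relaxed tree has a sequence of entries $st(\nu)$, called its *stack*. The stack of the root is empty. Let $\nu'$ be a non-leaf child of $\nu$.

- *(Pop.)* If $st(\nu)=\sigma\cdot(e,\gamma)\cdot\sigma'$ and $b(\nu')$ is the head of $e$, then $st(\nu')=\sigma\cdot(e,\gamma')$. Here $\gamma'=\sigma'[\lambda_\nu]$ if $\nu'=\nu^L$, and $\gamma'=\neg\sigma'[\lambda_\nu]$ if $\nu'=\nu^R$.
- *(Push.)* Otherwise, $st(\nu')=st(\nu)\cdot((\nu,\nu'),\top)$.

The *test* of $\nu$ is $\theta_\nu=st(\nu)[\lambda_\nu]$.

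The edges in $st(\nu)$ lie on $\pi_\nu$ and appear in the same order as on that path. An edge enters the stack only at its head, so it never returns once removed. Hence:

**(P)** If $\nu\preceq\nu'$ and an edge occurs in both $st(\nu)$ and $st(\nu')$, then it is preceded by the same entries in both.

**Lemma 1.** *For every non-leaf node $\nu$ of a relaxed tree, $\varphi_{\pi_{\nu^L}}\equiv\theta_\nu$ and $\varphi_{\pi_{\nu^R}}\equiv\neg\theta_\nu$.*

*Proof.* Define nodes $\kappa_0\prec\dots\prec\kappa_r=\nu$ as follows. The node $\kappa_0$ is the root. If $\kappa_{j-1}\ne\nu$, let $\eta_j$ be its child on $\pi_\nu$. Let $\kappa_j$ be the source on $\pi_\nu$ with target $\eta_j$ if there is one, and $\eta_j$ otherwise. Thus $\kappa_j$ is the contributor of $\kappa_{j-1}\rightsquigarrow\nu'$ for both children $\nu'$ of $\nu$. Put $D_j=((\kappa_{j-1},\eta_j),\varphi_{\eta_j\rightsquigarrow\kappa_j})$.

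We claim that $\varphi_{\kappa_j\rightsquigarrow\nu'}$ is implicative exactly when the first and last edges of its path have different sides, and that
$$\varphi_{\kappa_j\rightsquigarrow\nu^L}\equiv D_{j+1}\cdots D_r[\lambda_\nu],\qquad\varphi_{\kappa_j\rightsquigarrow\nu^R}\equiv\neg\big(D_{j+1}\cdots D_r[\lambda_\nu]\big).\tag{2}$$
This is clear for $j=r$. Assume it for some $j\geq 1$, and let $d,d',d''$ be the sides of the edges by which $\pi_{\nu'}$ leaves $\kappa_{j-1},\kappa_j,\nu$. Definition 2 chooses $\mathrm{Imp}$ for $\kappa_{j-1}\rightsquigarrow\nu'$ when exactly one of $d\ne d'$ and $d'\ne d''$ holds, that is, when $d\ne d''$. For $\nu'=\nu^L$ the chosen form is therefore that of $D_j[\cdot]$. For $\nu'=\nu^R$ it is the dual form, and (1) applies. This proves the claim.

It remains to show, by induction on the depth of $\nu$, that $st(\nu)$ and $D_1\cdots D_r$ have the same edges and equivalent guards. Both are empty at the root. Let $\nu'$ be a non-leaf child of $\nu$.

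If $b(\nu')=\eta_j$ for some $j$, then $\kappa_j=\eta_j$ by condition 2′. The sequence associated with $\nu'$ is then $D_1\cdots D_{j-1}$ followed by $((\kappa_{j-1},\eta_j),\varphi_{\kappa_j\rightsquigarrow\nu'})$. By (2), this matches a pop. Otherwise, the sequence associated with $\nu'$ is $D_1\cdots D_r\cdot((\nu,\nu'),\top)$, which matches a push. ∎

The *run* of an instance $I$ starts at the root and moves from $\nu$ to $\nu^L$ if $I\Vdash\theta_\nu$, and to $\nu^R$ otherwise. The class of the leaf it reaches is denoted by $\tau(I)$. By Lemma 1, this is the run of [6], and
$$I\Vdash\varphi_c\quad\text{if and only if}\quad\tau(I)=c.$$
Two trees are *equivalent* if they assign the same class to every instance.

**Definition 5 (pad, padded tree).** A *pad* is an edge labeled $\top$ whose sibling edge enters a leaf. A relaxed tree is *padded* if every target is the head of a pad and is not itself a source.

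To *put a left (right) pad on top of* a tree means to create a new root, whose left (right) edge is labeled $\top$ and enters the old root, and whose other edge is labeled $\bot$ and enters a new leaf. In all constructions, $b(\nu)=\nu$ and the classes of leaves are arbitrary, unless stated otherwise.

For a left pad $e$ we have $(e,\gamma)[\xi]\equiv\gamma\wedge\xi$, and for a right pad we have $(e,\gamma)[\xi]\equiv\gamma\to\xi$. If $\gamma=\top$, both are equivalent to $\xi$, and we call the entry *trivial*.

**Definition 6 (pointing).** Let $S$ be a non-empty set of worlds of an instance $I$. A sequence of entries $\sigma$ *points to* $S$ if, for every formula $\xi$, we have $I\Vdash\sigma[\xi]$ exactly when $\xi$ is true at some world of $S$.

The empty sequence points to $\{w_0\}$. If $\sigma$ points to $S$, the following facts are immediate.

- **(a)** If a pad $e$ leaves a node with stack $\sigma$, a run at that node takes $e$, since $\sigma[\top]$ is true and $\sigma[\bot]$ is false. Moreover, $\sigma\cdot(e,\top)$ points to $S$.
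- **(b)** If $e$ is a left pad, $\sigma\cdot(e,\gamma)$ points to the set of worlds of $S$ satisfying $\gamma$, provided that this set is non-empty.
- **(c)** If $e$ is a left edge labeled $\Diamond\top$, then $\sigma\cdot(e,\top)$ points to the set $R(S)$ of successors of worlds of $S$, provided that $R(S)\neq\emptyset$.

**Definition 7 (gadget).** For each formula $\varphi$ we define a tree $G(\varphi)$, some of whose leaves are *exits*. An exit is *left* or *right* according to the side of the edge that enters it.

- If $\varphi$ is $\top$ or a letter, $G(\varphi)$ is a root with left label $\varphi$, and both its children are exits.
- The root of $G(\Diamond\psi)$ has left label $\Diamond\top$. Its left subtree is $G(\psi)$ and its right child is a leaf. The exits are this leaf and the exits of $G(\psi)$.
- For $G(\psi\wedge\chi)$, put a left pad with head $\alpha$ on top of $G(\psi)$. Make each left exit $\varepsilon$ of $G(\psi)$ the root of a fresh copy of $G(\chi)$, and set $b(\varepsilon)=\alpha$. The exits are the right exits of $G(\psi)$ and all exits of these copies.
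- For $G(\neg\psi)$, put a right pad with head $\alpha$ on top of $G(\psi)$. Give each exit $\varepsilon$ of $G(\psi)$ two children, and set $b(\varepsilon)=\alpha$. Let $\lambda_\varepsilon=\bot$ if $\varepsilon$ is a left exit, and $\lambda_\varepsilon=\top$ if it is a right exit. The exits are the new children.

**Lemma 2.** *$G(\varphi)$ is padded and has height at most $2|\varphi|-1$.*

*Proof.* We use induction on $\varphi$. The height is 1 for atoms. It grows by 1 for $\Diamond$ and by at most 2 for $\neg$. For $\wedge$, it is at most one more than the sum of the two heights.

Conditions 1 and 5 are clear. Condition 4 holds because every exit that becomes internal is made a source. The only new target is $\alpha$. It is the head of a pad whose sibling leaf is never an exit, and it is not a source. Its sources are leaves of $G(\psi)$, so no two of them share a branch, which gives condition 2′. Finally, a node strictly between $\alpha$ and one of its sources is internal to $G(\psi)$. Its image under $b$ is also internal to $G(\psi)$, hence strictly below $\alpha$, which gives condition 3. ∎

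A *copy* of $G(\varphi)$ inside a larger tree preserves the sides and labels of edges, and the values of $b$ on the internal nodes of $G(\varphi)$. Nothing is assumed about $b$ at its root or at its exits.

**Lemma 3.** *Let a relaxed tree contain a copy of $G(\varphi)$ rooted at $\rho$. Suppose that the run of $I$ reaches $\rho$ and that $\sigma=st(\rho)$ points to $S$. Then the run reaches an exit of the copy, and the parent $\nu$ of this exit has a stack $\sigma\cdot\sigma'$ such that $\sigma'[\lambda_\nu]$ and $\varphi$ have the same truth value at each world of $S$. In particular, the exit is a left one if and only if $\varphi$ is true somewhere in $S$.*

*Proof.* The last assertion follows from the preceding one, since $\theta_\nu=\sigma[\sigma'[\lambda_\nu]]$. We use induction on $\varphi$. For atoms, take $\nu=\rho$ and $\sigma'$ empty.

*Case $\varphi=\Diamond\psi$.* If $R(S)=\emptyset$, the run moves to the right child of $\rho$, which is an exit. Both $\lambda_\rho=\Diamond\top$ and $\varphi$ are false throughout $S$, as required. Otherwise, the run moves left and pushes an entry $F$ with $F[\xi]\equiv\Diamond\xi$. By (c), $\sigma\cdot F$ points to $R(S)$. By induction, the run reaches an exit whose parent $\nu$ has a stack $\sigma\cdot F\cdot\sigma''$, where $\sigma''[\lambda_\nu]$ agrees with $\psi$ on $R(S)$. Hence $F[\sigma''[\lambda_\nu]]$ agrees with $\Diamond\psi$ on $S$.

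The other two cases begin in the same way. By (a), the run takes the initial pad $e$, and the stack still points to $S$. By induction, the run reaches an exit $\varepsilon$ of $G(\psi)$ whose parent $\mu$ has a stack $\sigma\cdot(e,\top)\cdot\sigma''$, where $\psi'=\sigma''[\lambda_\mu]$ agrees with $\psi$ on $S$.

*Case $\varphi=\psi\wedge\chi$.* If $\varepsilon$ is a right exit, it is also an exit of $G(\varphi)$. In this case $\psi$ is false throughout $S$, and so are $(e,\top)[\psi']$ and $\varphi$.

If $\varepsilon$ is a left exit, a pop gives $st(\varepsilon)=\sigma\cdot(e,\psi')$. By (b), this points to the non-empty set $S'$ of worlds of $S$ that satisfy $\psi$. By induction, the run reaches an exit of the attached copy of $G(\chi)$ whose parent $\nu$ has a stack $\sigma\cdot(e,\psi')\cdot\sigma'''$, where $\chi'=\sigma'''[\lambda_\nu]$ agrees with $\chi$ on $S'$. Then $(e,\psi')[\chi']\equiv\psi'\wedge\chi'$ agrees with $\varphi$ on $S'$, and both are false on $S\setminus S'$.

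*Case $\varphi=\neg\psi$.* Both children of $\varepsilon$ are exits, so we take $\nu=\varepsilon$. If $\varepsilon$ is a left exit of $G(\psi)$, its stack is $\sigma\cdot(e,\psi')$, and
$$(e,\psi')[\lambda_\varepsilon]\equiv(\psi'\to\bot)\equiv\neg\psi'.$$
If it is a right exit, its stack is $\sigma\cdot(e,\neg\psi')$, and $(e,\neg\psi')[\lambda_\varepsilon]\equiv\top$. This agrees with $\neg\psi$ on $S$, because $\psi$ is then false throughout $S$. ∎

As an example, in $G(\Diamond\neg\Diamond p)$ one branch has path-formulas equivalent to $\Diamond\top$, $\top$, $\Diamond\Diamond\top$, $\Diamond\Diamond p$, and $\Diamond\neg\Diamond p$, in this order. An instance that passes the first two and fails the third or the fourth has a successor, and all its successors satisfy $\neg\Diamond p$. Its next test is equivalent to $\Diamond\top$, and it correctly reaches a left exit.

The construction handles any number of classes.

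**Definition 8 (rule list).** A *rule list* $L$ consists of formulas $\varphi_1,\dots,\varphi_k$, with $k\ge1$, and classes $c_1,\dots,c_{k+1}$. Its *length* is $\sum_i|\varphi_i|$. We put $L(I)=c_i$ for the least $i$ such that $I\Vdash\varphi_i$, and $L(I)=c_{k+1}$ if there is no such $i$.

**Lemma 4.** *For every rule list $L$ of length $n$ there is a padded tree $\tau$ of height at most $2n$ such that $\tau(I)=L(I)$ for all $I$.*

*Proof.* Let $\tau_{k+1}$ be a leaf of class $c_{k+1}$. To obtain $\tau_i$, put a left pad $e$ with head $\alpha$ on top of $G(\varphi_i)$. Give class $c_i$ to the left exits, and make each right exit $\varepsilon$ the root of a copy of $\tau_{i+1}$. If $i<k$, set $b(\varepsilon)=\alpha$. As in Lemma 2, $\tau=\tau_1$ is padded, and its height is at most $2n$.

Suppose that a run enters a copy of $\tau_i$, $i\le k$, with a stack $\sigma$ that points to $\{w_0\}$. This is the case for $i=1$. By (a) and Lemma 3, the run reaches a left exit exactly when $I\Vdash\varphi_i$. Otherwise it enters a copy of $\tau_{i+1}$. If $i<k$, its stack is then $\sigma\cdot(e,\neg\psi')$ for a formula $\psi'$ that is false at $w_0$. By (b), this stack again points to $\{w_0\}$. ∎

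We now restore condition 2. The *load* of a padded tree is the maximum, over its branches, of the number of sources in the whole tree whose target lies on that branch.

**Lemma 5.** *A padded tree with $N$ nodes, height $h$, and load $u$ is equivalent to a tree in $\mathcal{MDT}$ with at most $3N$ nodes and height at most $h+u$.*

*Proof.* For each target $\alpha$, with sources $\varepsilon_1,\dots,\varepsilon_r$, replace the pad entering $\alpha$ by $r$ consecutive pads of the same side, with heads $\alpha_1\prec\dots\prec\alpha_r=\alpha$. Set $b(\varepsilon_j)=\alpha_j$. This adds $2(r-1)$ nodes and lengthens the branches through $\alpha$ by $r-1$, while the new leaves are no deeper than $\alpha$. The two bounds follow.

Conditions 1, 2, 4, and 5 are clear. For condition 3, let $\alpha_j\prec\mu\prec\varepsilon_j$. We may assume that $\mu$ is a source. Since no $\alpha_i$ is a source, $\mu$ is an old node strictly below $\alpha$. Its old target $\beta$ therefore satisfies $\alpha\prec\beta$. All heads of the pads that replace the one entering $\beta$ lie strictly below $\alpha$, and the new target of $\mu$ is one of them.

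For equivalence, we show by induction on depth that the new stack of an old non-leaf node is obtained from its old stack by replacing each entry $F$ by a sequence $F^*$ with $F^*[\xi]\equiv F[\xi]$ for all $\xi$.

At a node that is neither a source nor a target, both trees push the same entry. At a target $\alpha$, the old tree pushes one trivial entry $F$, and we let $F^*$ consist of the $r$ trivial entries pushed by the new tree. Now consider a source $\varepsilon_j$ of $\alpha$. By conditions 2′ and 3, the sources strictly between $\alpha$ and $\varepsilon_j$ have their targets strictly below $\alpha$. So $F$ and $F^*$ are still in the stacks, unchanged. The old pop gives $F$ some guard $\gamma$ and deletes the later entries. The new pop keeps the first $j-1$ entries of $F^*$, gives the $j$-th a new guard, and deletes the later entries. This guard is equivalent to $\gamma$, by induction and because the other $r-j$ entries of $F^*$ are trivial. This proves the claim.

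Old nodes thus have equivalent tests in the two trees. The test at each of $\alpha_1,\dots,\alpha_{r-1}$ is equivalent to the test at the parent of $\alpha_1$, so a run that takes the first of the $r$ pads takes all of them. Hence every run ends in the same leaf as before. ∎

The tree of Lemma 4 may have exponential load. To reduce it, we periodically close everything that has been written, and write it again along a path whose outcomes are by then known. Note that *pruning* a padded tree, that is, turning some nodes into leaves, gives a padded tree.

**Lemma 6.** *Let $h\ge2$ and $q=\lfloor\log h\rfloor$. A padded tree $\tau$ with $N$ nodes and height at most $h$ is equivalent to a padded tree with at most $4hN$ nodes, height at most $(h+1)\lceil h/q\rceil$, and load at most $4h\lceil h/q\rceil$.*

*Proof.* We may assume that $\tau$ is not a single leaf. A *checkpoint* is a non-leaf node of $\tau$ whose depth is a multiple of $q$. For a checkpoint $\nu$, prune $\tau$ so as to keep only the nodes of $\pi_\nu$, their siblings, and the descendants of $\nu$ at distance at most $q$. Put a left pad $e_\nu$, with head $\alpha_\nu$, on top of a fresh copy of the result, and call this tree the *block* $B_\nu$. It has height at most $h+1$, and at most $2(h-1)+(2^{q+1}-1)+2\le4h$ nodes.

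Assemble the blocks starting from that of the root. Whenever a checkpoint $\nu'$ lies $q$ levels below a checkpoint $\nu$, identify the root of $B_{\nu'}$ with the copy of $\nu'$ in $B_\nu$, and give this node the target $\alpha_\nu$.

The resulting tree is padded, by the argument of Lemma 2. Indeed, $\alpha_\nu$ is a copy of the root of $\tau$, so it is not a source, and its only sources are leaves of $B_\nu$. The nodes in between are mapped by $b$ strictly below $\alpha_\nu$. Leaves of $\tau$ remain leaves, so pads remain pads.

There are at most $N$ blocks, and a branch traverses at most $\lceil h/q\rceil$ of them. Every target is internal to a block that contains all its sources. This gives the three bounds.

For equivalence, suppose that the run of $I$ in $\tau$ passes through a checkpoint $\nu$, and that the new run reaches the root of $B_\nu$ with a stack $\sigma$ pointing to $\{w_0\}$. This holds when $\nu$ is the root. By (a), the new run takes $e_\nu$. At a non-leaf node of $B_\nu$ that is a copy of $\mu$, the stack is $\sigma\cdot(e_\nu,\top)$ followed by a copy of $st(\mu)$. The test there is therefore true in $I$ exactly when $\theta_\mu$ is.

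So the new run follows the old one, through $\nu$, until it reaches the copy of a leaf of $\tau$ or of the next checkpoint $\nu'$. In the first case we are done. In the second, let $\mu$ be the parent of $\nu'$. The pop produces the stack $\sigma\cdot(e_\nu,\gamma)$, where $\gamma$ is whichever of $\theta_\mu$ and $\neg\theta_\mu$ is true at $w_0$. By (b), this points to $\{w_0\}$, and the argument repeats in $B_{\nu'}$. ∎

**Theorem 1 (strong completeness of $\mathcal{MDT}$).** *For every rule list $L$ of length $n$ there is $\tau\in\mathcal{MDT}$ such that $\tau(I)=L(I)$ for all instances $I$. It has at most $48n\cdot4^n$ nodes and height at most*
$$(10n+1)\left\lceil\frac{2n}{\lfloor\log 2n\rfloor}\right\rceil=O\!\left(\frac{n^2}{\log n}\right).$$
*In particular, every formula of length $n$ is expressed by a tree within these bounds, and $\mathcal{MDT}$ is strongly complete for $ML$.*

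*Proof.* The tree of Lemma 4 has fewer than $2\cdot4^n$ nodes. Apply Lemma 6 with $h=2n$, and then Lemma 5. For a single formula $\varphi$, take $k=1$, $\varphi_1=\varphi$, and $c_1\ne c_2$. Then $\varphi_{c_1}\equiv\varphi$ and $\varphi_{c_2}\equiv\neg\varphi$. ∎

## 4 Optimality

We now show that the repetition in Lemma 6 cannot be avoided. Fix a letter $p$ and an integer $t\ge1$, and define
$$\beta_1=(p\leftrightarrow\Diamond p),\qquad\beta_{i+1}=\beta_1\wedge\Diamond\Diamond\beta_i,\qquad\psi_t=\Diamond(\Diamond^t\beta_t\wedge\Diamond^t\neg\beta_t).$$
The length of $\psi_t$ is $\Theta(t)$. The plan is to show that a tree for $\psi_t$ must branch $t$ times under more than $t$ open modalities, and that condition 2 forces it to reopen these modalities after every logarithmically many branchings.

The integers $t+1,\dots,3t$ are called *positions*. They form $t$ *pairs* $\{t+2i-1,t+2i\}$, for $1\le i\le t$. A *word* is a map $a$ from positions to $\{0,1\}$, and it is *matched* if it is constant on each pair.

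**Definition 9 (test instances).** For a word $a$, the *chain* $K_a$ has worlds $w_0,\dots,w_{3t}$, where $w_{j+1}$ is the only successor of $w_j$ for $j<3t$, and $w_{3t}$ has none. The letter $p$ is true at $w_j$ exactly when $j$ is a position with $a(j)=1$. All other letters are false.

For words $a,a'$, the instance $M(a,a')$ is obtained from disjoint copies of $K_a$ and $K_{a'}$, the latter with worlds $w'_j$, by identifying their initial worlds. The instance $M^+(a,a')$ has one more world $v$, where all letters are false. This world is a successor of $w_0$, and its successors are $w_2$ and $w'_2$.

In these instances, *layer* $j$ is the set of worlds at distance $j$ from $w_0$. The formula $\beta_t$ holds at $w_{t+1}$ exactly when $a$ is matched. Therefore, if $a$ is matched and $a'$ is not,
$$M(a,a')\nVdash\psi_t\qquad\text{and}\qquad M^+(a,a')\Vdash\psi_t.\tag{3}$$

Fix a relaxed tree $\tau$. The *level* of a non-leaf node is the number of modal entries in its stack. The node $\nu$ *reads* the position $j$ if it has level $j$ and $\lambda_\nu\in\{p,\neg p\}$. The *level of an entry* in a stack is the number of modal entries up to and including it. An entry of level $i$ is *satisfied* in one of the above instances if its guard is true throughout layer $i$ and, in case the entry is not modal, so is the label of its edge.

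**Lemma 7.** *Let the run of $K_a$ reach a non-leaf node $\nu$ of level $j$. Then $j\le3t$, all entries of $st(\nu)$ are satisfied in $K_a$, and the run leaves $\nu$ by the edge whose label is true at $w_j$.*

*Proof.* Suppose that the first two assertions hold at $\nu$. The operators $\Diamond$ and $\Box$ coincide at worlds with exactly one successor. So, for every prefix $\sigma$ of $st(\nu)$ with $i$ modal entries,
$$K_a\Vdash\sigma[\xi]\quad\text{if and only if}\quad K_a,w_i\Vdash\xi.\tag{4}$$
Taking $\sigma=st(\nu)$ gives the third assertion.

The first two assertions hold at the root, and we check that they pass to the next non-leaf node of the run. A push adds an entry whose guard is $\top$ and whose label is true at $w_j$. If this label is $\Diamond\top$, then $j<3t$. For a pop, write $st(\nu)=\sigma\cdot F\cdot\sigma'$, where $F$ is the entry being modified and has level $i$. By (4), the run moves left exactly when $\sigma'[\lambda_\nu]$ is true at $w_i$. Hence the new guard is true at $w_i$. ∎

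**Lemma 8.** *Let the run of $K_a$ reach $\nu$, and let $a'$ agree with $a$ on all positions read by proper ancestors of $\nu$. Then the runs of $K_{a'}$, $M(a,a')$, and $M^+(a,a')$ reach $\nu$. If $\nu$ is not a leaf, all entries of $st(\nu)$ are satisfied in these instances.*

*Proof.* Call a formula *safe at* $i$ if, whenever $p$ occurs in it under exactly $d$ modalities, $i+d$ is not a position where $a$ and $a'$ differ. In each of the four instances, every world of a layer $i<3t$ has a successor, and all its successors are in layer $i+1$. Worlds of layer $3t$ have no successors. By structural induction, a formula that is safe at $i\le 3t$ has one and the same truth value at all worlds of layer $i$ of all four instances.

We show by induction that $st(\mu)[\top]$ is safe at 0 for every non-leaf $\mu\preceq\nu$. This is clear at the root. Assume it for some $\mu\prec\nu$. The test $\theta_\mu$ has at most one further occurrence of $p$, namely in $\lambda_\mu$. If the modal depth of this occurrence is a position, then $\mu$ reads that position. Hence $\theta_\mu$ is safe at 0. If $\mu'$ is a non-leaf child of $\mu$, then, under both push and pop, every occurrence of $p$ in $st(\mu')[\top]$ comes from an occurrence in $\theta_\mu$ at the same modal depth. This completes the induction.

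The tests of the proper ancestors of $\nu$ are thus safe at 0, and all four runs reach $\nu$. Moreover, the guard of an entry of level $i$ in $st(\nu)$ is safe at $i$, and so is its label if the entry is not modal. The last assertion now follows from Lemma 7. ∎

Let $T$ be the set of nodes reached by runs of chains $K_a$ with $a$ matched. A node $\nu\in T$ is *early* if there is a pair neither of whose positions is read by a proper ancestor of $\nu$. For a non-leaf node $\nu$ of level at least 2, let $e(\nu)$ be the edge of the second modal entry of $st(\nu)$.

**Lemma 9.** *Suppose that $\tau$ expresses $\psi_t$, and let $\nu$ be early. Then $\nu$ is not a leaf. If its level is at least 2, there is a source strictly below $\nu$ whose target is a proper ancestor of the head of $e(\nu)$.*

*Proof.* Choose a matched word $a$ whose chain reaches $\nu$. Obtain $a'$ by flipping one position of a pair that is not read above $\nu$. By Lemma 8, the runs of $M=M(a,a')$ and $M^+=M^+(a,a')$ both reach $\nu$. By (3), they end in different leaves, so $\nu$ is not a leaf.

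Suppose that $\nu$ has level at least 2 and that no source as in the statement exists. Let $\sigma$ be the part of $st(\nu)$ that precedes the entry of $e(\nu)$. No pop below $\nu$ modifies an entry of $\sigma$. So the stack of every non-leaf $\mu\succeq\nu$ begins with $\sigma$, followed by an entry on the edge $e(\nu)$. Hence $\theta_\mu=\sigma[\chi]$, where $\chi$ has the form $\Diamond\xi$ or $\Box\xi$.

The sequence $\sigma$ has exactly one modal entry, and all its entries are satisfied in $M$ and $M^+$ by Lemma 8. In both instances, therefore, $\theta_\mu$ has the truth value of $Q\chi$, where $Q$ is $\Diamond$ or $\Box$ according to the side of that modal entry.

The truth values of $\chi$ at $w_1$ and $w'_1$ are the same in $M$ as in $M^+$. Its value at $v$ is the disjunction or the conjunction of these two values, and so equals one of them. Thus $Q\chi$ has the same value in $M$ and $M^+$. The two runs then end in the same leaf, which is a contradiction. ∎

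**Theorem 2 (lower bounds).** *Every relaxed tree that expresses $\psi_t$ has at least $2^t$ leaves and height at least $t$. If the tree belongs to $\mathcal{MDT}$, its height is at least*
$$\frac{t^2}{1+2\log t}.$$

*Proof.* Call a node of $T$ *free* if it reads a position from a pair that none of its proper ancestors has read from. A free node is early and has level at least $t+1$. Both its children belong to $T$: by Lemmas 7 and 8, flipping both positions of the pair gives a matched word whose chain reaches the same node and then takes the other edge.

Every non-leaf node of $T$ has a child in $T$, and no leaf is early, by Lemma 9. So every maximal path in $T$ from the root is a branch containing exactly $t$ free nodes, one for each pair. This proves the first assertion.

Now assume condition 2, and let $h$ be the height of the tree. For an edge $e$ and a node $\nu$, let $g_e(\nu)$ be the number of sources $\mu\succeq\nu$ whose target is a proper ancestor of the head of $e$. Then
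$$g_e(\nu)\le h\qquad\text{and, if $\nu$ is not a leaf,}\qquad g_e(\nu^L)+g_e(\nu^R)\le g_e(\nu).$$
The first inequality is where condition 2 is used. Choose a branch in $T$ by moving, at each free node $\nu$, to a child that minimizes $g_{e(\nu)}$.

Suppose that $r\geq 1$ free nodes $\nu$ of this branch have the same edge $e(\nu)=e$. Along the branch $g_e$ never increases, and it is at least halved on leaving each of these nodes. At the last of them it is still at least 1, by Lemma 9. Hence $1\le h/2^{r-1}$, that is, $r\le1+\log h$. We can therefore select at least $t/(1+\log h)$ free nodes of the branch with pairwise distinct edges $e(\nu)$.

For a selected node $\nu$, let $E_\nu$ be the set of edges of all modal entries of $st(\nu)$ except the first. These edges lie on the branch, and $|E_\nu|\ge t$. The sets $E_\nu$ are pairwise disjoint, because by (P) an edge common to $E_\nu$ and $E_{\nu'}$ would force $e(\nu)=e(\nu')$. Consequently,
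$$h\ge\frac{t^2}{1+\log h}.$$
If $h\le t^2$, the stated bound follows from $\log h\le2\log t$. If $h>t^2$, it is trivial. ∎

Since $|\psi_t|=\Theta(t)$, Lemma 4 and Theorems 1 and 2 combine as follows.

**Corollary 1 (cost of completeness).** *In the worst case over formulas of length at most $n$, the least height of a tree expressing the formula is $\Theta(n^2/\log n)$ for $\mathcal{MDT}$ and $\Theta(n)$ for relaxed trees. For both families, the least number of nodes is $2^{\Theta(n)}$ in the worst case. This holds for every non-empty $\mathcal P$.*

## 5 Applications

In learning, a tree is usually fitted to finitely many instances. The exponential size then disappears.

**Corollary 2 (finite datasets).** *Given a rule list $L$ of length $n$ and instances $I_1,\dots,I_m$, one can compute in polynomial time a tree $\tau\in\mathcal{MDT}$ with at most $12mn+3$ nodes such that $\tau(I_j)=L(I_j)$ for all $j$.*

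*Proof.* The $m$ runs visit at most $2mn$ non-leaf nodes of the tree of Lemma 4. Prune that tree so as to keep only these nodes and their children. The result is padded, has at most $4mn+1$ nodes, and has the same $m$ runs. Now apply Lemma 5.

The unpruned tree need not be built. The labels and back-edges along a given path are found in polynomial time by following Definition 7 and the proof of Lemma 4. A push or a pop increases the length of a test by at most a constant, so the tests have length $O(n)$. They can be evaluated in time polynomial in their length and in the size of the instance [5]. The transformation of Lemma 5 also takes polynomial time. ∎

The instances of a *modal dataset* [6] are pairwise distinguishable by modal formulas. Each of them is therefore singled out, within the dataset, by some formula. It follows that every labeled modal dataset is classified without error by a tree in $\mathcal{MDT}$. Corollary 2 takes the rules as input, and does not address the cost of finding them.

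Temporal and spatial data are described by logics with several modalities $\Diamond_X$, such as the interval logic $HS$ [7] and its spatial versions [10]. For such a logic, use one pair of decisions $\Diamond_X\top,\Box_X\bot$ for each relation $R_X$, and let $\mathrm{Con}$ and $\mathrm{Imp}$ use the modality named by their first argument. The proofs of Section 3 remain the same, with $R_X(S)$ in place of $R(S)$ in (c) and in Lemma 3. Thus Theorem 1 and Corollary 2 hold for these logics, over any class of instances. Theorem 2 uses the instances of Definition 9, and we do not claim it for restricted classes such as interval structures.

## 6 Conclusions

Atomic decisions and back-edges suffice to express all of modal logic, so the weak completeness of [6] can be replaced by strong completeness for the same family of trees. Over all finite Kripke models, the worst-case cost for formulas of length $n$ is height $\Theta(n^2/\log n)$ and size $2^{\Theta(n)}$.

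The proofs also suggest a small change to the model. Allowing back-edges on different branches to share a target preserves correctness and expressive power, and makes the optimal height linear. It remains to be seen whether condition 2 forces superlinear height also on the interval and rectangle structures that arise from time series and images.
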